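\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Rebound basin hopping: global optimization of funnels\\ with optimal guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
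Basin hopping is believed to work because the local minimizers of many objectives lie along a smooth \emph{funnel}. We determine how many local minimizations this hypothesis requires in dimension $d$. Let $\rho$ be the size of the spurious basins relative to the global one. Up to polynomial factors, basin hopping needs $\exp(\Theta(d\rho))$ local minimizations and proximal basin hopping needs $\exp(\Theta(d\rho^2))$. Neither is optimal: for a funnel with $s$ derivatives, the complexity over all algorithms is $\exp(\Theta(d\rho^{2s}))$. We attain it with \textbf{Rebound Basin Hopping} (RBH), which cancels the displacement caused by the local solver through a short random chain of restarts. For band-limited funnels that the minimizers sample finely enough, RBH finds a global minimizer in polynomial time even when its basin is no larger than the others. The upper bounds do not depend on barrier heights. The lower bounds hold for smooth objectives, with gradient flow as the solver.
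\end{abstract}

\section{Introduction}
Many objectives in chemistry and engineering have exponentially many local minimizers, and yet are optimized successfully by restarting a local solver $T_f$ from perturbed points \cite{wales,leary}. We study the problem
\begin{equation}
\text{Find } \widehat x\in\argmin_{x\in\RR^d} f(x),
\end{equation}
and measure its cost by the number of calls to $T_f$. Basin hopping (BH) perturbs a known minimizer, descends, and accepts or rejects the result. Lauga, Molinari and Vaiter \cite{pbh} proposed proximal basin hopping (PBH), which averages several descents:
\begin{equation}\label{eq:pbh}
x_+=T_f\left(\frac{\sum_{i=1}^N T_f(y_i)\,e^{-f(T_f(y_i))/\delta}}{\sum_{i=1}^N e^{-f(T_f(y_i))/\delta}}\right),\qquad y_i\sim\mathcal N(x,\delta\gamma\,\Id).
\end{equation}
Their analysis requires $N$ to be large enough, without a bound in terms of $d$. They observe that the advantage over BH grows with the dimension, and they ask whether averaging is really preferable to keeping the best sample.

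The usual explanation for the success of such methods is the \emph{funnel} hypothesis \cite{bryngelson,boese,leary}: the values of the local minimizers follow a smooth trend, and the global minimizer attracts the bottom of that trend. We take this as our only structural hypothesis and determine its worst-case cost.

\paragraph{Contributions.} Suppose that the local minimizers lie on the graph of an unknown smooth function $g$ satisfying the Polyak--\L ojasiewicz inequality. Suppose also that the global basin covers the bottom of $g$ at scale $r$, and that every other descent moves its starting point by at most $\rho r$. We compare three ways of using the solver.
\begin{enumerate}
\item \emph{Selecting} (BH). A single hop must gain more height than the solver can take away.
\item \emph{Averaging} (PBH). The value $f(T_f(y))$ serves as an evaluation of $g(y)$ with an error of order $\rho$, and \eqref{eq:pbh} acts as a gradient step on $g$.
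\item \emph{Rebounding} (RBH, new). We restart the solver on the line of its last displacement,
\[
y_{k+1}=y_k+\lambda_k\,(T_f(y_k)-y_k),
\]
with $\lambda_k$ drawn from an explicit law. A signed sum of the values found along this chain estimates $g(y_0)$ with a bias of order $\rho^s$, \textbf{with no dependence on the dimension}.
\end{enumerate}

\paragraph{Summary of theoretical results.} Theorems \ref{th:pbh}, \ref{th:rbh} and \ref{th:lower} give matching upper and lower bounds in each row below. Here $\rho$ is below a small constant, the other parameters of Section \ref{sec:ass} are fixed, and polynomial factors are omitted.
\begin{center}
\begin{tabular}{lll}
\toprule
Algorithms & Calls to $T_f$ & Polynomial exactly when\\
\midrule
Hop from a known minimizer (BH, best of $N$) & $\exp(\Theta(d\rho))$ & $\rho\lesssim \log d/d$\\
Hop from an average of known minimizers (PBH) & $\exp(\Theta(d\rho^2))$ & $\rho\lesssim(\log d/d)^{1/2}$\\
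Any method that sees only $f\circ T_f$ & $\exp(\Theta(d\rho^2))$ & $\rho\lesssim(\log d/d)^{1/2}$\\
Any method (attained by RBH) & $\exp(\Theta(d\rho^{2s}))$ & $\rho\lesssim(\log d/d)^{1/(2s)}$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows answer the question of \cite{pbh} on funnels: at $\rho=d^{-1/2}$, averaging is polynomial, while every selection rule needs $\exp(\Omega(\sqrt d))$ calls. The last two rows show that the \emph{positions} of the minimizers are worth an exponential factor, which averaging alone does not recover. Letting $s$ grow, we obtain polynomial complexity for $\rho\lesssim1/\log d$ on analytic funnels, and under a Nyquist-type condition on band-limited ones (Corollary \ref{cor}). Earlier work, including the tools we borrow, is discussed in App.~\ref{app:related}.

\section{Structural assumptions on the funnel and the local solver}\label{sec:ass}
The solver is a Borel map $T_f:\RR^d\to\RR^d$. A \emph{call} at $y$ returns $T_f(y)$ and $f(T_f(y))$. It \emph{succeeds} if $y$ belongs to
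\[
\Att_\ast:=\{y: T_f(y)\in\argmin f\}.
\]
An algorithm returns the lowest point it has found, so one successful call solves the problem exactly. We are given a starting point $x_0$, constants $L\ge\mu>0$ and $R\ge r>0$, and dimensionless parameters $\rho,\eta\ge0$. We write $\kappa=L/\mu$.

\begin{assumption}\label{ass:g}
There is a function $g:\RR^d\to\RR$, the funnel, with $L$-Lipschitz gradient and finite infimum $g_\ast$, such that $\|\nabla g\|^2\ge2\mu(g-g_\ast)$ and $g(x_0)-g_\ast\le LR^2/2$.
\end{assumption}

The funnel is unknown and cannot be evaluated. It need not be convex. It is tied to $f$ only on the sublevel set $U:=\{g-g_\ast\le L(5R)^2/2\}$.

\begin{assumption}\label{ass:T}
For every $y\in U\setminus\Att_\ast$,
\[
\|\nabla g(y)\|\ge Lr,\qquad \|T_f(y)-y\|\le\rho r,\qquad |f(T_f(y))-g(T_f(y))|\le\eta Lr^2.
\]
\end{assumption}

The first inequality says that the global basin contains the bottom of the funnel. The second bounds the size of the other basins. The third allows their minima to scatter around the funnel. Nothing is assumed about the barriers of $f$, the shapes of the basins, or the continuity of $T_f$. The proofs do not use that $T_f(y)$ is a critical point, so the errors of an inexact solver can be charged to $\rho$ and $\eta$.

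\begin{assumption}\label{ass:s}
For an integer $s\ge2$ and some $\Lambda\ge0$, every restriction $t\mapsto g(y+tu)$ with $\|u\|=1$ has a derivative of order $s-1$ that is $\Lambda Lr^{2-s}$-Lipschitz.
\end{assumption}

Assumption \ref{ass:g} already implies Assumption \ref{ass:s} with $s=2$ and $\Lambda=1$. The exponent $d\rho^4$ therefore needs no additional hypothesis.

\paragraph{Units.} By rescaling space and energy, \textbf{we take $L=r=1$ from now on}, so that $R$ stands for $R/r$. We write $\ell(y):=\|\nabla g(y)\|$, and $\BB(x,a)$ for an open ball. The letters $c,C$ denote positive absolute constants. The notation $\tO$ hides factors polylogarithmic in $d$, $\kappa$, $R$, $1+s\rho$ and $1/\beta$, where $\beta$ is the failure probability. We fix
\[
c_0:=10^{-4},\qquad \omega_0:=10c_0^2,
\]
and make no attempt to optimize constants.

\section{Proposed method}\label{sec:method}
We separate the averaging step from the way the solver is used. A \emph{probe} at $y$ calls the solver at $y$, possibly makes further calls, and returns a point $B(y)$ and a number $E(y)$. It is \emph{$\omega$-accurate} if
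\begin{equation}
\|B(y)-y\|\le\omega\qquad\text{and}\qquad|E(y)-g(y)|\le\omega\,\ell(y).
\end{equation}
The \emph{plain probe} is $(T_f(y),f(T_f(y)))$, and the \emph{energy-only probe} is $(y,f(T_f(y)))$. If $\rho\le1$, both are $(2\rho+\eta)$-accurate on $U\setminus\Att_\ast$. Indeed, there $\ell(y)\ge1$ and $|E(y)-g(y)|\le\eta+\rho\ell(y)+\rho^2/2$. The proofs for this section are in App.~\ref{app:upper}.

\begin{algorithm}[H]
\caption{Proximal basin hopping with a probe}\label{alg:pbh}
\begin{algorithmic}[1]
\Require $x_0$, $R$, a probe $(B,E)$, an accuracy $\omega\in[\omega_0/\sqrt d,\omega_0]$
\State $\gamma\gets\omega/c_0$, \ $\theta\gets\gamma\sqrt d/c_0$, \ $N\gets\lceil d\,e^{5\theta^2}\rceil$, \ $(x,F)\gets(B(x_0),E(x_0))$
\Loop
\State draw $\tau$ uniformly among the powers of two in $[1/2,2R]$, and set $\delta\gets c_0^2\tau^2/(\gamma d)$
\State draw $y_1,\dots,y_N\sim\mathcal N(x,\delta\gamma\,\Id)$ independently; end the iteration if some $\|y_i-x\|>R$ \label{line:draw}
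\State $b\gets\sum_iB(y_i)e^{-E(y_i)/\delta}\big/\sum_ie^{-E(y_i)/\delta}$ \label{line:avg}
\If{$E(b)<F$} $(x,F)\gets(B(b),E(b))$ \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Proximal basin hopping with a finite sample.}
With the plain probe, Algorithm \ref{alg:pbh} performs the step \eqref{eq:pbh} and keeps it if it improves $f$. Apart from the safeguard in line \ref{line:draw}, it differs from the algorithm of \cite{pbh} mainly in its schedule: $\gamma$ is fixed, and $\delta$ guesses the current scale. The following lemma shows that a correct guess produces a descent step on $g$, even if the errors are chosen after the samples are seen.

\begin{lemma}\label{lm:step}
Suppose that Assumption \ref{ass:g} holds. Consider an iteration with $\tau\ge1/2$ and $\ell(x)/2<\tau\le\ell(x)$. There is an event of probability at least $1/2$, depending only on $y_1,\dots,y_N$, on which $\max_i\|y_i-x\|\le\tau/2$ and, for all numbers $E_i$ with $|E_i-g(y_i)|\le\omega\ell(y_i)$,
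\[
g\left(\frac{\sum_iy_ie^{-E_i/\delta}}{\sum_ie^{-E_i/\delta}}\right)\le g(x)-\frac{\gamma}{6}\,\ell(x)^2.
\]
\end{lemma}

For comparison, we call \emph{monotonic BH} the following variant. It uses the plain probe and $\omega=\max\{2\rho+\eta,\omega_0/d\}$. Lines \ref{line:draw} and \ref{line:avg} are replaced by one draw $b\sim\mathcal N(x,\frac{\gamma\tau^2}{9d}\Id)$, which is discarded if $\|b-x\|>R$.

\begin{theorem}\textbf{Complexity of PBH and of BH.}\label{th:pbh}
Suppose that Assumptions \ref{ass:g} and \ref{ass:T} hold with $2\rho+\eta\le\omega_0$. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:pbh}, with $\omega=\max\{2\rho+\eta,\omega_0/\sqrt d\}$ and the plain or the energy-only probe, succeeds within $\tO(\kappa d^{3/2})\exp(Cd(\rho+\eta)^2)$ calls.
\item[(b)] Monotonic BH succeeds within $\tO(\kappa d)\exp(Cd(\rho+\eta))$ calls.
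\end{enumerate}
\end{theorem}

In particular, $N=O(d)$ samples per iteration are enough when $\rho+\eta=O(d^{-1/2})$.

\subsection{Proximal basin hopping with rebounds.}
The plain probe loses accuracy because it reads $g$ at $T_f(y)$ instead of $y$. The difference can be written in terms of other values of $g$ on the line through these two points. Those values cannot be read exactly either. However, we can choose the formula so that their total weight is $1/2$, and the correction can then be iterated.

Let $\alpha=1/(2s)$ and $\phi_j=(2j-1)\pi/(2s)$ for $1\le j\le 2s$. Draw $\phi$ uniformly in $[0,\alpha]$ and, independently, an index $j$ with probability $1/(4s^2\sin^2(\phi_j/2))$. The \emph{rebound law} is the law of
\begin{equation}
(\varepsilon,\lambda):=\left((-1)^j,\ \frac{\sin(\phi+\phi_j)}{\sin\alpha}\right).
\end{equation}

\begin{lemma}\label{lm:riesz}
The rebound law is well defined and satisfies $|\lambda|\le3s$. If Assumption \ref{ass:s} holds and $G-g$ is constant, then for all $y,m$ with $\|m-y\|\le\rho$,
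\[
\Big|G(y)-G(m)-\tfrac12\,\EE\big[\varepsilon\,G(y+\lambda(m-y))\big]\Big|\le\Lambda(9\rho)^s.
\]
\end{lemma}

Following one random branch of this recursion gives an estimator of $g(y)$.

\begin{algorithm}[H]
\caption{One rebound chain}\label{alg:chain}
\begin{algorithmic}[1]
\Require $y$, an order $s$, a length $K$
\State $y_0\gets y$, \ $a_0\gets1$
\For{$k=0,\dots,K-1$}
\State $m_k\gets T_f(y_k)$, \ $f_k\gets f(m_k)$
\State draw $(\varepsilon_k,\lambda_k)$ from the rebound law
\State $y_{k+1}\gets y_k+\lambda_k(m_k-y_k)$, \ $a_{k+1}\gets\varepsilon_ka_k/2$
\EndFor
\State \Return $\widehat g=f_0+\sum_{k<K}a_k(f_k-f_0)$
\end{algorithmic}
\end{algorithm}

The \emph{rebound probe} returns $B(y)=y$, and as $E(y)$ the mean of $M$ independent copies of $\widehat g$. \textbf{Rebound basin hopping} is Algorithm \ref{alg:pbh} with this probe.

\begin{proposition}\label{prop:probe}
Suppose that Assumptions \ref{ass:g}--\ref{ass:s} hold, and let $\omega\in(0,\omega_0]$ satisfy $\omega\ge4\Lambda(9\rho)^s+4\eta$. Set
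\[
H=(1+s\rho)^2,\qquad K=\lceil C\log(H/\omega)\rceil,\qquad M=\lceil CH^2\omega^{-2}\log(2/\beta')\rceil,
\]
with $C$ large enough, and assume $R\ge2s\rho K$. Let $g(y)-g_\ast\le(3R)^2/2$. With probability at least $1-\beta'$, the rebound probe at $y$ makes a successful call or is $\omega$-accurate.
\end{proposition}

The dimension does not appear in this statement. Fitting a local polynomial of the same order would involve about $d^{s-1}$ coefficients.

\begin{theorem}\textbf{Complexity of rebound basin hopping.}\label{th:rbh}
Suppose that Assumptions \ref{ass:g}--\ref{ass:s} hold. Let $\omega=\max\{4\Lambda(9\rho)^s+4\eta,\ \omega_0/\sqrt d\}$ and let $K$ be as in Proposition \ref{prop:probe}. Assume $\omega\le\omega_0$ and $R\ge2s\rho K$. Then, for a suitable $M$, RBH succeeds with probability at least $1-\beta$ within
\[
\tO\big(\kappa\,d^{5/2}(1+s\rho)^4\big)\,\exp\Big(Cd\,\big(\Lambda(9\rho)^s+\eta\big)^2\Big)\quad\text{calls}.
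\]
\end{theorem}

For fixed $s$ and $\Lambda>0$ we have $K=O(\log(1/\rho))$, so the condition on $R$ is automatic for small $\rho$. Each call comes with $O(d+s)$ further operations. Since $C$ does not depend on $s$, the order may grow with the dimension.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{ass:g} and \ref{ass:T} hold with $\eta\le\omega_0/(8\sqrt d)$ and $R\ge C(1+\rho)\log^2(2d(1+\rho))$. In each of the following cases, RBH succeeds with probability at least $1-\beta$ within $\tO(\kappa d^{5/2}(1+\rho)^4)$ calls.
\begin{enumerate}
\item[(a)] \emph{Analytic funnels:} Assumption \ref{ass:s} holds for all $s$ with $\Lambda=s!$, and $\rho\le c/\log(2d)$.
\item[(b)] \emph{Band-limited funnels:} Assumption \ref{ass:s} holds for all $s$ with $\Lambda=\nu^{s-2}$, and $\rho\nu\le1/18$.
\end{enumerate}
\end{corollary}

By Bernstein's inequality, the smoothness required in (b) holds when the Hessian of $g$ has its spectrum in the ball of radius $\nu$. The condition then compares the basins with the shortest wavelength of the funnel. They may be larger than the global basin.

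\section{Lower bounds}\label{sec:lower}
We consider four classes of randomized algorithms. A \emph{hop from $x$} is a call at $x+tu$, where $u$ is uniform on the unit sphere given $x$ and the past, and $t\ge0$ is arbitrary.
\begin{itemize}
\item A \emph{selection} algorithm only makes hops from $x_0$ or from earlier outputs of $T_f$. This covers BH with isotropic steps, for any acceptance rule, temperature and step size. It also covers keeping the best of $N$ samples.
\item A \emph{barycentric} algorithm only makes hops from convex combinations of such points. This covers \eqref{eq:pbh} with any schedule for $(N,\delta,\gamma)$.
\item An \emph{energy-only} algorithm makes arbitrary calls, but sees only $f(T_f(y))$. This covers any zeroth-order method applied to $f\circ T_f$.
\item A \emph{general} algorithm makes arbitrary calls. It sees $T_f(y)$, $f(T_f(y))$, and also $f$ and all its derivatives at $y$.
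\end{itemize}
A \emph{flow instance} is a coercive $C^\infty$ function $f$ with finitely many local minimizers and a unique global one, together with a solver that always returns a local minimizer and equals the limit of gradient flow almost everywhere.

\begin{theorem}\textbf{All four exponents are optimal.}\label{th:lower}
Let $d\ge2$, $R\ge6$, $\rho\in(0,1]$ and $n\ge1$. For every algorithm in one of the classes below, there is a flow instance satisfying Assumptions \ref{ass:g} and \ref{ass:T} on which the probability of a success within $n$ calls is at most $3n\,e^{-\Gamma}$, where
\begin{enumerate}
\item[(a)] $\Gamma=cd\rho$ for selection algorithms;
\item[(b)] $\Gamma=cd\rho^2/R^2$ for barycentric algorithms;
\item[(c)] $\Gamma=cd\rho^2$ for energy-only algorithms;
\item[(d)] $\Gamma=c_sd(\rho^s+\eta)^2$ for general algorithms.
\end{enumerate}
In (a)--(c), the funnel is $\frac12\|x-x_\ast\|^2$ and $\eta=0$. In (d), $s\ge2$ and $\eta\in[0,1]$ are arbitrary, $c_s>0$ depends only on $s$, and the funnel is strongly convex with $\kappa=2$ and satisfies Assumption \ref{ass:s} with $\Lambda=1$.
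\end{theorem}

The proof is in App.~\ref{app:lower}. Part (d) with $\eta=0$ shows that a perfect funnel does not make a problem easy. The minima may lie exactly on a well-conditioned convex function, and the global basin may be wider than all others by any fixed factor, while every algorithm needs $e^{\Omega(d)}$ calls.

On quadratic funnels, by contrast, the difficulty lies with the algorithms. Take $\rho=1$ and $R$ of order $\log^2d$. Selection and energy-only methods need $e^{\Omega(d)}$ calls, PBH needs $e^{\Omega(d/\log^4d)}$, and RBH needs $\tO(d^{5/2})$.

\section{Conclusion and limitations}
\paragraph{Conclusion.} We have determined the worst-case cost of the funnel hypothesis, up to constants in the exponent. Averaging local minimizers is exponentially better than selecting among them. Correcting for the displacement of the solver gives a second exponential gain, and this gain is optimal.

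\paragraph{Limitations.} Our constants are large, the polynomial factors are not claimed to be optimal, and we report no experiments. The algorithms are given the parameters of Section \ref{sec:ass}. The barycentric lower bound matches the upper bound only for bounded $R$, and we do not know whether the threshold $1/\log d$ in Corollary \ref{cor}(a) is sharp. Assumption \ref{ass:T} excludes long descents into spurious minimizers, and Assumption \ref{ass:g} excludes competing funnels. The Rastrigin function, for which $\rho$ is at least of order $\sqrt d$, has coordinate structure that our worst-case model does not use, and we make no claim about it.

\begin{thebibliography}{99}\small
\bibitem{addis} B. Addis, M. Locatelli and F. Schoen. Local optima smoothing for global optimization. \emph{Optim. Methods Softw.}, 2005.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
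\bibitem{belloni} A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{COLT}, 2015.
\bibitem{beurling} A. Beurling. Local harmonic analysis with some applications to differential operators, 1966. In \emph{Collected Works}, vol.~2, Birkh\"auser, 1989.
\bibitem{beyer} H.-G. Beyer. \emph{The Theory of Evolution Strategies}. Springer, 2001.
\bibitem{boese} K. Boese, A. Kahng and S. Muddu. A new adaptive multi-start technique for combinatorial global optimizations. \emph{Oper. Res. Lett.}, 1994.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bryngelson} J. Bryngelson, J. Onuchic, N. Socci and P. Wolynes. Funnels, pathways, and the energy landscape of protein folding: a synthesis. \emph{Proteins}, 1995.
\bibitem{dragomir} R.-A. Dragomir, F. Portier and V. Priser. Importance sampling optimization with Laplace principle. arXiv:2604.02882, 2026.
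\bibitem{fg} H. Feichtinger and K. Gr\"ochenig. Iterative reconstruction of multivariate band-limited functions from irregular sampling values. \emph{SIAM J. Math. Anal.}, 1992.
\bibitem{fornasier} M. Fornasier, H. Huang, J. Klemenc and G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.
\bibitem{forsythe} G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. \emph{Math. Tables Aids Comput.}, 1950.
\bibitem{jager} J. J\"agersk\"upper. \emph{Probabilistic Analysis of Evolution Strategies Using Isotropic Mutations}. PhD thesis, Dortmund, 2006.
\bibitem{jin} C. Jin, L. Liu, R. Ge and M. Jordan. On the local minima of the empirical risk. \emph{NeurIPS}, 2018.
\bibitem{meyn} I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.
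\bibitem{pbh} G. Lauga, C. Molinari and S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364, 2026.
\bibitem{leary} R. Leary. Global optimization on funneling landscapes. \emph{J. Global Optim.}, 2000.
\bibitem{mangasarian} O. Mangasarian, J. Rosen and M. Thompson. Convex kernel underestimation of functions with multiple local minima. \emph{Comput. Optim. Appl.}, 2006.
\bibitem{pasechnyuk} D. Pasechnyuk-Vilensky, I. Pavlov, M. Tak\'a\v c and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
\bibitem{riesz} M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome. \emph{Jahresber. Dtsch. Math.-Ver.}, 1914.
\bibitem{risteski} A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS}, 2016.
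\bibitem{singer} Y. Singer and J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. \emph{NeurIPS}, 2015.
\bibitem{wales} D. Wales and J. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. \emph{J. Phys. Chem. A}, 1997.
\bibitem{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\end{thebibliography}

\appendix
\section{Related works}\label{app:related}
\paragraph{Funnels and basin hopping.} Funnels were proposed to explain protein folding \cite{bryngelson} and the success of restart heuristics \cite{boese,leary}. Several algorithms model the funnel explicitly, by smoothing $f\circ T_f$ \cite{addis} or by fitting a convex underestimator to sampled points \cite{mangasarian}. We are not aware of matching dimension-dependent bounds for any of these methods. The step \eqref{eq:pbh}, on which our algorithm is built, is due to \cite{pbh}. We do not use the convergence theorems of that paper.

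\paragraph{Averaging and selection.} Recent guarantees for exponentially weighted averages include global convergence of consensus hopping with exact expectations \cite{fornasier}, and an error of order $n^{-2/(d+2)}$ after $n$ samples \cite{dragomir}. The cost of Langevin exploration followed by descent is governed by barrier heights \cite{meyn}, which are unrestricted here. The benefit of averaging in high dimension is known in evolution strategies as genetic repair \cite{beyer}. The spherical cap estimate in Theorem \ref{th:lower}(a) follows the analysis of isotropic mutations in \cite{jager}.

\paragraph{Approximately convex optimization.} The closest complexity results concern a function observed with bounded adversarial errors \cite{singer,belloni,risteski,jin,pasechnyuk}. For well-conditioned smooth strongly convex functions, polynomial algorithms tolerate errors of relative size about $d^{-1/2}$ and no more \cite{pasechnyuk}. Our proofs of Theorem \ref{th:lower}(c) and (d) use the hidden-direction argument of these papers, and the term $d\eta^2$ in (d) is essentially theirs. Applied to $f\circ T_f$, this theory stops at $\rho\approx d^{-1/2}$. Theorem \ref{th:rbh} passes that threshold because the error comes from a displacement that the algorithm observes. For the same reason, the matching lower bound must hide the funnel while reporting exact values at known points.

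\paragraph{Irregular sampling.} Beurling \cite{beurling} proved that a band-limited function is stably determined by its values on any sufficiently dense set, under a condition that does not involve the dimension. Reconstruction by Neumann series \cite{fg} and local polynomial reproduction \cite{wendland} are classical, but they use all the samples in a neighborhood, of which there are exponentially many here. The rebound chain combines the interpolation formula of Riesz \cite{riesz} with the von Neumann--Ulam method for summing a Neumann series along a random path \cite{forsythe}.

\section{Preliminary results}
\begin{fact}[Gaussian concentration, {\cite[Chapter 5]{blm}}]\label{f:gauss}
Let $\xi\sim\mathcal N(0,\Id)$ in $\RR^d$. If $\Phi$ is $a$-Lipschitz and $\EE\Phi(\xi)=0$, then $\EE e^{\Phi(\xi)}\le e^{a^2/2}$. Moreover $\PP(\|\xi\|>\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$.
\end{fact}

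\begin{fact}[Spherical caps, {\cite[Lemma 2.2]{ball}}]\label{f:cap}
If $u$ is uniform on the unit sphere of $\RR^d$ and $\|v\|=1$, then $\PP(\langle u,v\rangle\ge t)\le e^{-dt^2/2}$ for $t\ge0$.
\end{fact}

\begin{fact}[Riesz interpolation, \cite{riesz}]\label{f:riesz}
Every trigonometric polynomial $Q$ of degree at most $s$ satisfies
\[
Q'(\phi)=\sum_{j=1}^{2s}\frac{(-1)^{j+1}}{4s\sin^2(\phi_j/2)}\,Q(\phi+\phi_j).
\]
\end{fact}

\section{Proofs of Section \ref{sec:method}: Proposed method}\label{app:upper}
The algorithms are unchanged when a constant is added to $f$, so we take $g_\ast=0$. Let $D:=\sqrt{2g}$. Smoothness gives $\ell^2\le2g$, and the Polyak--\L ojasiewicz inequality gives $2g\le\kappa\ell^2$. Hence
\begin{equation}\label{eq:D}
\ell\le D\le\sqrt\kappa\,\ell,\qquad\text{and both $\ell$ and $D$ are $1$-Lipschitz.}
\end{equation}

\subsection{Proofs for proximal basin hopping with a finite sample}
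\paragraph{Proof of Lemma \ref{lm:step}.}
\begin{proof}
Write $\ell=\ell(x)$, $u=\nabla g(x)/\ell$ and $\sigma=\sqrt{\delta\gamma}=c_0\tau/\sqrt d$. Let $y_i=x+\sigma\xi_i$ and $Z_i=-\langle u,\xi_i\rangle$. The choice of parameters gives
\[
10\le\theta\le10\sqrt d,\qquad\sigma\theta=\gamma\tau,\qquad\delta=\frac{\gamma\tau^2}{\theta^2},\qquad t:=\frac{\sigma\ell}{\delta}=\frac{\theta\ell}{\tau}\in[\theta,2\theta).
\]
Consequently
\begin{equation}\label{eq:N}
N\ge d\,e^{1.25t^2},\qquad\log(10N)\le\log(20d)+5\theta^2\le51\,\theta\sqrt d\le510\,d.
\end{equation}

\emph{Reference weights.} The remainder $[g(x+\sigma\xi)-g(x)-\sigma\langle\nabla g(x),\xi\rangle]/\delta$ has a gradient in $\xi$ of norm at most $\gamma\|\xi\|$. On the ball $\|\xi\|\le33\sqrt d$ it is therefore Lipschitz with constant $33c_0\theta\le t/100$. Extend it from this ball to $\RR^d$ with the same Lipschitz constant, subtract the Gaussian mean, and call the result $\Phi$. Set $V_i=\exp(tZ_i-\Phi(\xi_i))$. A shift of the Gaussian and Jensen's inequality give
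\[
\EE V_i=e^{t^2/2}\,\EE e^{-\Phi(\xi_i-tu)}\ge e^{0.49t^2}.
\]
Fact \ref{f:gauss} and the inequality $z_+\le\frac2te^{tz/2}$ give
\[
\EE V_i^2\le e^{2.05t^2},\qquad
\EE\big[V_i\,(t/2-Z_i)_+\big]\le\tfrac2t\,e^{t^2/4}\,\EE e^{tZ_i/2-\Phi(\xi_i)}\le\tfrac2t\,e^{0.39t^2}.
\]

\emph{The event.} Let $k=\lceil\sqrt d\rceil$. Each of the following statements fails with probability at most $1/10$.
\begin{enumerate}
\item[(i)] $\max_i\|\xi_i\|\le33\sqrt d$.
\item[(ii)] $\sum_iV_i\ge\frac N2e^{0.49t^2}$.
\item[(iii)] $\sum_iV_i^2\le10Ne^{2.05t^2}$.
\item[(iv)] $\sum_iV_i(t/2-Z_i)_+\le\frac{20}tNe^{0.39t^2}$.
\item[(v)] $\|\frac1k\sum_{i\in I}\xi_i\|\le\sqrt{d/k}+\sqrt{2\log(10N)}$ for every set $I$ of $k$ indices.
\end{enumerate}
For (i), use Fact \ref{f:gauss}, \eqref{eq:N} and a union bound. For (ii), Chebyshev's inequality bounds the failure probability by $4e^{1.07t^2}/N$. Statements (iii) and (iv) follow from Markov's inequality. In (v), there are at most $N^k$ sets, and each fails with probability at most $(10N)^{-k}$ by Fact \ref{f:gauss}. We work on the intersection of the five events. By (i), $\|y_i-x\|\le33c_0\tau\le\tau/2$.

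\emph{The true weights.} Let $w_i=e^{-E_i/\delta}/\sum_je^{-E_j/\delta}$. Since $\ell(y_i)\le3\tau$,
\[
|E_i-g(y_i)|/\delta\le3\omega\tau/\delta=3c_0\theta^2/\tau\le t^2/100.
\]
By (i), $e^{-g(y_i)/\delta}$ is proportional to $V_i$. Thus (ii) gives
\[
w_i\le e^{0.02t^2}\frac{V_i}{\sum_jV_j}\le\frac2N\,e^{-0.47t^2}V_i.
\]
Combining this with (iv), then with (iii) and \eqref{eq:N}, and using $t\ge10$, we obtain
\[
\sum_iw_iZ_i\ge\frac t2-\frac{40}te^{-0.08t^2}\ge0.4\,t,\qquad
\sum_iw_i^2\le\frac{40e^{1.11t^2}}N\le\frac1{4d}.
\]
In particular every $w_i$ is at most $1/k$. A probability vector with this property is a convex combination of uniform distributions on sets of $k$ indices. By (v) and \eqref{eq:N}, the vector $\bar\xi=\sum_iw_i\xi_i$ therefore satisfies
\[
\|\bar\xi\|^2\le2\sqrt d+4\log(10N)\le205\,\theta\sqrt d.
\]
Finally, $\sigma\ell t=\gamma\ell^2$ and $\sigma^2\theta\sqrt d=c_0\gamma\tau^2$. Smoothness of $g$ gives
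\[
g(x+\sigma\bar\xi)\le g(x)-\sigma\ell\sum_iw_iZ_i+\frac{\sigma^2}2\|\bar\xi\|^2\le g(x)-0.4\gamma\ell^2+103c_0\gamma\ell^2\le g(x)-\frac{\gamma\ell^2}6.\qedhere
\]
\end{proof}

The next lemma applies both to Algorithm \ref{alg:pbh} and to monotonic BH. Call a run \emph{pending} as long as no call has succeeded and every probe has been $\omega$-accurate. Call an iteration started at $x$ \emph{good} if it probes a proposal $b$ for which some point $z$ satisfies
\[
\|b-z\|\le\omega,\qquad\|z-x\|\le\ell(x)/2,\qquad g(z)\le g(x)-\gamma\ell(x)^2/6.
\]

\begin{lemma}\label{lm:run}
Suppose that Assumptions \ref{ass:g} and \ref{ass:T} hold. While a run is pending, $1/2\le\ell(x)\le2R$, the next probed point $y$ has $D(y)\le3R$, and fewer than $n_0:=\lceil7\kappa\gamma^{-1}\log(4R^2)\rceil$ good iterations have been completed.
\end{lemma}
\begin{proof}
We argue by induction on the probes, starting from $D(x_0)\le R$. The state is $(x,F)=(B(p),E(p))$ for an earlier probed point $p\in U\setminus\Att_\ast$. Hence $D(p)\ge\ell(p)\ge1$ and $|F-D(p)^2/2|\le\omega D(p)^2$. Since $F$ never increases,
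\begin{equation}\label{eq:F}
1/4\le F\le(1/2+\omega)R^2<R^2,
\end{equation}
and $D(p)\le1.1R$. As $\|x-p\|\le\omega$, we get $1/2\le\ell(x)\le D(x)\le1.2R$. The next probed point is within $R+\omega$ of $x$, which proves the first two claims.

Write $\ell=\ell(x)$. We have $|F-g(x)|\le2\omega(\ell+\omega)\le3\omega\ell$, so $F\le\kappa\ell^2$ by \eqref{eq:D}. In a good iteration, $\|\nabla g\|\le2\ell$ on the segment from $z$ to $b$. Therefore
\[
E(b)\le g(z)+4\omega\ell\le F-\frac{\gamma\ell^2}6+7\omega\ell\le F-\frac{\gamma\ell^2}7\le\Big(1-\frac{\gamma}{7\kappa}\Big)F,
\]
where we used $\omega=c_0\gamma$ and $\ell\ge1/2$. After $n_0$ good iterations we would have $F<1/4$, contradicting \eqref{eq:F}.
\end{proof}

\paragraph{Proof of Theorem \ref{th:pbh}.}
\begin{proof}
There are at most $J=\log_2(8R)$ values of $\tau$. In a pending run, one of them lies in $(\ell(x)/2,\ell(x)]$ by Lemma \ref{lm:run}. Suppose that, for this value, an event of conditional probability at least $p$ forces the iteration to be good unless the run stops being pending. The number of iterations in which this value is drawn and this event occurs dominates a binomial variable with success probability $p/J$, if we also count all iterations after the run has stopped being pending. By Lemma \ref{lm:run} and Chernoff's bound, the run is still pending after
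\begin{equation}\label{eq:n}
n_1=\big\lceil8(J/p)\,(n_0+\log(2/\beta))\big\rceil
\end{equation}
iterations with probability at most $\beta/2$. The plain and energy-only probes are always accurate on $U\setminus\Att_\ast$. With these probes, a run can only stop being pending by a success.

(a) Lemma \ref{lm:step} gives $p=1/2$, with $z=\sum_iw_iy_i$. Indeed, the safeguard is not triggered because $\tau/2\le R$, and $\|b-z\|\le\omega$ because $\|B(y_i)-y_i\|\le\omega$. Since $1/\gamma\le C\sqrt d$ and $\theta^2\le Cd(\rho+\eta)^2+100$, the total of $1+n_1(N+1)$ calls is as stated.

(b) Write $b=x+\sigma\xi$ with $\sigma=\frac\tau3\sqrt{\gamma/d}$, and let $t=2\sqrt{\gamma d}\le\sqrt d$. Consider the event that the component of $\xi$ along $-\nabla g(x)$ lies in $[t,t+1]$ and that the orthogonal part has squared norm at most $2d$. By independence and Markov's inequality, its probability is at least
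\[
\tfrac12(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-4\gamma d}/14=:p.
\]
On this event $\|\xi\|^2\le6d$. Hence $\|b-x\|\le\tau/2$ and, with $\ell=\ell(x)$,
\[
g(b)\le g(x)-\tfrac23\gamma\tau\ell+\tfrac13\gamma\tau^2\le g(x)-\gamma\ell^2/6.
\]
The iteration is good with $z=b$. We conclude from \eqref{eq:n}, using $1/\gamma\le Cd$ and $\gamma d\le Cd(\rho+\eta)+1$.
\end{proof}

\subsection{Proofs for proximal basin hopping with rebounds}
\paragraph{Proof of Lemma \ref{lm:riesz}.}
\begin{proof}
Fact \ref{f:riesz}, applied to $Q(\phi)=\sin(s\phi)$ at $\phi=0$, shows that the probabilities of the indices sum to one. Also $|\lambda|\le1/\sin\alpha\le3s$.

Let $P$ be a polynomial of degree less than $s$, and let $Q(\phi)=P(\sin\phi/\sin\alpha)$. Integrating Fact \ref{f:riesz} over $[0,\alpha]$ gives
\[
P(1)-P(0)=Q(\alpha)-Q(0)=-s\alpha\,\EE[\varepsilon P(\lambda)]=-\tfrac12\EE[\varepsilon P(\lambda)].
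\]
Now let $P$ be the Taylor polynomial of degree $s-1$ at $0$ of $t\mapsto G(y+t(m-y))$. Its error at $t$ is at most $\Lambda(\rho|t|)^s/s!$. The quantity in the lemma is thus at most
\[
\frac{\Lambda\rho^s}{s!}\Big(1+\frac{(3s)^s}2\Big)\le\frac{\Lambda(3s\rho)^s}{s!}\le\Lambda(3e\rho)^s\le\Lambda(9\rho)^s.\qedhere
\]
\end{proof}

\paragraph{Proof of Proposition \ref{prop:probe}.}
\begin{proof}
We may assume $y\notin\Att_\ast$, so that $\ell:=\ell(y)\ge1$. Modify the solver so that a call at any $z\in\Att_\ast$ returns the pair $(z,g(z))$. The true and modified probes agree unless a call succeeds. It is therefore enough to show that the modified probe is accurate with probability at least $1-\beta'$.

By induction, $\|y_k-y\|\le3s\rho k\le2R$. Hence $y_k\in U$ by \eqref{eq:D}, and so $\|m_k-y_k\|\le\rho$ and $|f_k-g(m_k)|\le\eta$. The number $f_0$ is deterministic; set $G=g-f_0$. Applying Lemma \ref{lm:riesz} conditionally on the first $k$ draws, and using $|a_k|=2^{-k}$, we get
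\[
\big|\EE[a_kG(y_k)]-\EE[a_kG(m_k)]-\EE[a_{k+1}G(y_{k+1})]\big|\le2^{-k}\Lambda(9\rho)^s.
\]
Sum over $k<K$ and replace each $G(m_k)$ by $f_k-f_0$. This gives
\begin{equation}\label{eq:bias}
|\EE\widehat g-g(y)|\le2\Lambda(9\rho)^s+2\eta+2^{-K}\,\EE|G(y_K)|.
\end{equation}

The points $m_0$, $m_k$ and $y_k$ lie within $\Delta=3(k+1)s\rho$ of $y$. At each of them, $g$ differs from $g(y)$ by at most $\ell\Delta+\Delta^2/2$. Since $2\eta\le1\le\ell$, both $|G(y_k)|$ and $|f_k-f_0|$ are at most
\[
\ell(1+\Delta)^2\le9(k+1)^2H\ell.
\]
By the choice of $K$, the last term of \eqref{eq:bias} is at most $\omega\ell/4$, so the bias is at most $3\omega\ell/4$. Moreover,
\[
|\widehat g-f_0|\le9H\ell\sum_{k\ge0}2^{-k}(k+1)^2=108H\ell.
\]
By Hoeffding's inequality and the choice of $M$, the mean of $M$ copies is within $\omega\ell/4$ of $\EE\widehat g$ with probability at least $1-\beta'$.
\end{proof}

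\paragraph{Proof of Theorem \ref{th:rbh}.}
\begin{proof}
Take $n_1$ from \eqref{eq:n} with $p=1/2$. These iterations use at most $n_2=1+n_1(N+1)$ probes. Choose $M$ as in Proposition \ref{prop:probe} with $\beta'=\beta/(2n_2)$.

Lemma \ref{lm:step} holds for all admissible errors at once, so the argument for Theorem \ref{th:pbh}(a) also applies to a random probe. The run is thus pending after $n_1$ iterations with probability at most $\beta/2$. By Lemma \ref{lm:run}, Proposition \ref{prop:probe} applies to every probe started in a pending run. Hence the run stops being pending without a success with probability at most $n_2\beta'=\beta/2$.

The number of calls is at most $n_2MK$. Since $\omega\ge\omega_0/\sqrt d$, we have $n_2=\tO(\kappa d^{3/2})e^{5\theta^2}$ and $MK=\tO(H^2d)\,\theta^2$. Finally, $\theta^2\le Cd(\Lambda(9\rho)^s+\eta)^2+100$.
\end{proof}

\paragraph{Proof of Corollary \ref{cor}.}
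\begin{proof}
In case (a), take $s=\lceil\log_2(8\sqrt d/\omega_0)\rceil$. If $c$ is small enough, then $\Lambda(9\rho)^s\le(9s\rho)^s\le2^{-s}$. In case (b), $\Lambda(9\rho)^s\le81\rho^2\,2^{2-s}$, and we take $s=\lceil C\log(2d(1+\rho))\rceil$. In both cases $\Lambda(9\rho)^s\le\omega_0/(8\sqrt d)$, so $\omega=\omega_0/\sqrt d$. Then $K=O(\log(2d(1+\rho)))$, and the hypothesis on $R$ gives $R\ge2s\rho K$. Theorem \ref{th:rbh} applies, and its exponential factor is bounded.
\end{proof}

\section{Proofs of Section \ref{sec:lower}: Lower bounds}\label{app:lower}
\subsection{Landscapes with prescribed basins}
All four instances come from one construction. Let $x_0=0$, $\Omega=\BB(0,10R)$ and $W=100R^2$. Let $x_\ast=6v$ for a unit vector $v$. The funnel $g$ will be smooth, with $\frac12\Id\preceq\nabla^2g\preceq\Id$, minimizer $x_\ast$ and $g(x_\ast)\le0$. It follows that Assumption \ref{ass:g} holds, that $U\subset\Omega$, that $g<W$ on $\Omega$, and that $\ell\ge1$ outside $\BB(x_\ast,2)$.

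Let $S\subset\Omega$ be a finite set such that every point of $\Omega$ is within $\rho/2$ of $S$. We call such a set a \emph{net}. Let $m(y)$ be a point of $S$ nearest to $y$, with ties broken in a fixed order. Let $\mathcal V_m$ be the set of points of $\Omega$ whose unique nearest point is $m$. Define the open convex \emph{cells}
\begin{align*}
\cC_m&=\{y\in\mathcal V_m:\ \|y-m\|^2<\|y-x_\ast\|^2-4\},\\
\cC_\ast&=\{y\in\Omega:\ \|y-x_\ast\|^2-4<\|y-m\|^2\ \text{for all }m\in S\}.
\end{align*}
They are disjoint and cover $\Omega$ up to finitely many hyperplanes. We have $\BB(x_\ast,2)\subset\cC_\ast\subset\BB(x_\ast,2.1)$. Call $m\in S$ \emph{regular} if $\|m-x_\ast\|\ge3$; in that case $\cC_m=\mathcal V_m$. If $y\in\Omega$ and $\|y-x_\ast\|\ge4$, then $m(y)$ is regular.

\begin{lemma}\label{lm:real}
For each nonempty $\cC_m$, choose $p_m\in\cC_m$ and $E_m\in(g(x_\ast),W)$ with $|E_m-g(p_m)|\le\eta$. There is a flow instance with global minimizer $x_\ast$ that satisfies Assumption \ref{ass:T} and has the following properties.
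\begin{enumerate}
\item[(i)] If $y\in\Omega$ and $m=m(y)$ is regular, then $T_f(y)=p_m$ and $f(p_m)=E_m$. The value and all derivatives of $f$ at $y$ depend only on $y$, $S$, $p_m$ and $E_m$.
\item[(ii)] Outside $\Omega$, the function $f$ depends only on $R$, and $T_f$ is constant. Its value $p_\infty$ lies on the first coordinate axis, with $10R<\|p_\infty\|<11R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign the point $x_\ast$ and the energy $g(x_\ast)$ to $\cC_\ast$. Let $\cC$ be a nonempty cell, with point $p_\cC$ and energy $E_\cC$. Write $\cC=\{q_0>0,\dots,q_k>0\}$, where $q_0(x)=100R^2-\|x\|^2$ and the other $q_j$ are the affine functions in its definition. For a regular $m$, omit the redundant constraint that involves $x_\ast$. On $\cC$, the function $h=\sum_j1/q_j$ is strictly convex and tends to infinity at the boundary. Define
\[
\psi_\cC(x)=\exp\big(-h(x)+h(p_\cC)+\langle\nabla h(p_\cC),x-p_\cC\rangle\big)\quad\text{on }\cC,
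\]
and $\psi_\cC=0$ elsewhere. Let $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ otherwise. Then $\psi_\cC$ equals $\prod_j\varphi(q_j)$ times the exponential of an affine function. It is therefore $C^\infty$ on $\RR^d$, and all its derivatives vanish off $\cC$. Its only critical point in $\cC$ is $p_\cC$, where it attains its maximum $1$.

Let $A(x)=\|x\|\,\varphi(\|x\|-10R)$, and set
\[
f(x)=W-\sum_\cC(W-E_\cC)\,\psi_\cC(x)+A(x)^2-\Big(2+\frac{x_1}{\|x\|}\Big)A(x),
\]
where the last two terms are zero on $\overline\Omega$. This function is $C^\infty$ and coercive. We have $f<W$ in each cell and $f=W$ on its boundary. Gradient flow started in a cell therefore stays in a compact subset of it, and converges to $p_\cC$. The points of $\overline\Omega$ that lie in no cell form a null set. They are not local minimizers, since each is a limit of points where $f<W$.

Outside $\overline\Omega$, $A$ is an increasing function of $\|x\|$ with positive derivative. There are exactly two critical points: a local minimizer $p_\infty$ on the positive first axis, where $A=3/2$, and a saddle on the negative first axis, where $A=1/2$. Along the flow, $x_1/\|x\|$ is nondecreasing, and $\|x\|$ increases whenever $A<1/2$. Every trajectory that starts off the negative axis thus converges to $p_\infty$. Since $A>3/2$ at radius $10R+1$, we have $\|p_\infty\|<11R$.

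Define $T_f=p_\cC$ on each cell $\cC$, and $T_f=p_\infty$ outside $\Omega$. At a remaining point $y$, let $T_f(y)=p_{m(y)}$ if $m(y)$ is regular. Otherwise use the first cell whose closure contains $y$. If $y\in\Omega\setminus\Att_\ast$, then $y\notin\BB(x_\ast,2)$, and $T_f(y)=p_m$ for a cell $\cC_m$ whose closure contains $y$. That cell has diameter at most $\rho$, so Assumption \ref{ass:T} holds. Properties (i) and (ii) follow from the construction.
\end{proof}

Unless stated otherwise, we take $p_m=m$ when $m$ is regular, any $p_m\in\cC_m$ when it is not, and $E_m=g(p_m)$. In parts (a)--(c), $g(x)=\frac12\|x-x_\ast\|^2$.

\subsection{Proofs for selection and barycentric algorithms}
\paragraph{Proof of Theorem \ref{th:lower}(a).}
\begin{proof}
Fix $v$. Take a finite subset of $\Omega$ that comes within $\rho/100$ of every point of $\Omega$. Obtain $S$ by deleting its points with $6-\rho/4<\|m-x_\ast\|<6$. Call a point \emph{outer} if its distance to $x_\ast$ is at least $6$.

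Let $y\in\Omega$. Moving $y$ radially to distance $6+\rho/100$ from $x_\ast$ if it is closer, we find an outer point of $S$ within $(6-\|y-x_\ast\|)_++\rho/50$ of $y$. This is less than $\rho/2$ unless $\|y-x_\ast\|\le6-\rho/3$, and in that case the deletion does not affect the points within $\rho/100$ of $y$. So $S$ is a net.

If $\|y-x_\ast\|\ge6-\rho/16$, some outer point of $S$ is within $\rho/16+\rho/50$ of $y$, whereas all non-outer points of $S$ are at distance at least $3\rho/16$. Hence $T_f(y)$ is outer. The points $x_0$ and $p_\infty$ are also outer.

The first call with a non-outer result must therefore be a hop from an outer point $x$ into $\BB(x_\ast,6-\rho/16)$. The angle between its direction and $x_\ast-x$ is then acute, with sine at most $1-\rho/96$. Its cosine is at least $\sqrt{\rho/96}$. By Fact \ref{f:cap}, each hop does this with conditional probability at most $e^{-d\rho/192}$. A union bound concludes.
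\end{proof}

\paragraph{Proof of Theorem \ref{th:lower}(b).}
\begin{proof}
Let $v$ be the second coordinate vector. Let $S$ be the intersection of $\Omega$ with the grid through $0$ that has spacing $\rho/4$ along $v$ and $\rho/(4\sqrt d)$ along the other axes. Rounding each coordinate toward zero shows that $S$ is a net.

If $y\in\Omega$ and $|\langle y,v\rangle|<\rho/8$, then $m(y)\in v^\perp$, since otherwise its projection on $v^\perp$ would be a closer point of $S$. This point is regular, so $T_f(y)\in v^\perp$. The points $x_0$ and $p_\infty$ also lie in $v^\perp$.

As long as all outputs lie in $v^\perp$, their convex combinations lie in $v^\perp\cap\BB(0,11R)$. A hop from this set that lands in $\Omega$ has length at most $21R$. Its output can leave $v^\perp$ only if its direction $u$ satisfies $|\langle u,v\rangle|\ge\rho/(168R)$. By Fact \ref{f:cap}, this has conditional probability at most $2\exp(-cd\rho^2/R^2)$. Since $x_\ast\notin v^\perp$, a union bound concludes.
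\end{proof}

\subsection{Proofs for energy-only and general algorithms}
Let $a=\rho/4$. Let $S$ be a maximal subset of $\overline\BB(0,10R-a)$ with pairwise distances at least $a$. Then $S$ is a net, it does not depend on $v$, and $\BB(m,a/2)\subset\mathcal V_m$ for every $m\in S$. We draw $v$ uniformly on the unit sphere.

We use the following standard argument. Suppose that each $y$ has a \emph{reference answer}, independent of $v$, such that the call at $y$ fails and returns this answer for all $v$ outside an exceptional set of measure at most $q$. Run the algorithm against the reference answers. Its first $n$ calls are independent of $v$, so $v$ is exceptional for one of them with probability at most $nq$. Otherwise the true run coincides with the reference run and has no success. Hence, for some $v$, the success probability is at most $nq$.

For $y\notin\Omega$, the answer never depends on $v$. For $y\in\Omega$, the inequality $\|y-6v\|<4$ implies $12\langle y,v\rangle>\|y\|^2+20\ge6\|y\|$. By Fact \ref{f:cap},
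\begin{equation}\label{eq:regular}
\PP_v\big(m(y)\text{ is not regular}\big)\le e^{-d/8}.
\end{equation}

\paragraph{Proof of Theorem \ref{th:lower}(c).}
\begin{proof}
We move each minimizer inside its cell until its energy no longer depends on $v$. For each regular $m$ with $|\langle m,v\rangle|\le a\|m\|/25$, place $p_m$ on the ray from $x_\ast$ through $m$, at distance $\sqrt{\|m\|^2+36}$ from $x_\ast$. Since $\|m-x_\ast\|^2=\|m\|^2+36-12\langle m,v\rangle$,
\[
\|p_m-m\|\le\frac{12|\langle m,v\rangle|}{\sqrt{\|m\|^2+36}}<\frac a2.
\]
So $p_m\in\cC_m$, and $E_m=g(p_m)=(\|m\|^2+36)/2$. Take $(\|m(y)\|^2+36)/2$ as the reference answer at $y\in\Omega$. By \eqref{eq:regular} and Fact \ref{f:cap}, we may take $q=e^{-d/8}+2e^{-da^2/1250}$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:lower}(d).}
\begin{proof}
Positions are now observed, so we keep the minimizers fixed and bend the funnel through them. Fix a smooth function $\chi_0:\RR\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$, and let $\chi(x)=\chi_0(\|x\|^2)$. Along a line with unit direction $u$, we have $\|x+tu\|^2=\|x\|^2+2t\langle x,u\rangle+t^2$. It follows that the directional derivatives of order at most $s$ of $\chi(x)$ and of $\langle x,v\rangle\chi(x)$ are bounded by a constant $C_s$ that does not depend on $d$. Set
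\[
g_0(x)=\tfrac38\|x\|^2-\tfrac92\langle x,v\rangle\,\chi(x/R_0).
\]
Choose $R_0\ge14$, depending only on $s$, so that the directional derivatives of orders $2,\dots,s$ of the second term are at most $1/8$.

Let $h=\max\{c_s'a^s,\eta/5\}$, where $c_s'\in(0,1]$ is chosen below, and let $S_v=\{m\in S:|\langle m,v\rangle|\le h\}$. The points of $S_v$ are regular. For them we prescribe
\[
E_m=\tfrac38\|m\|^2,\qquad\text{so that}\qquad|E_m-g_0(m)|\le\tfrac92h.
\]
If $h=\eta/5$, this error is at most $\eta$, and we take $g=g_0$. Otherwise $h=c_s'a^s$, and we remove the error exactly by setting
\[
g(x)=g_0(x)+\sum_{m\in S_v}(E_m-g_0(m))\,\chi\Big(\frac{2(x-m)}a\Big).
\]
The added terms vanish outside the disjoint balls $\BB(m,a/2)$. Their directional derivatives of orders $2,\dots,s$ are at most $\frac92hC_s(2/a)^s$, which is at most $1/8$ for small $c_s'$.

In both cases $\frac12\Id\preceq\nabla^2g\preceq\Id$, and Assumption \ref{ass:s} holds with $\Lambda=1$. Near $x_\ast$ we have $g(x)=\frac38\|x\|^2-\frac92\langle x,v\rangle$. Hence $x_\ast$ minimizes $g$, and $g(x_\ast)<0$. Lemma \ref{lm:real} applies.

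Let $m$ be regular. If $m\in S_v$ or $\|m\|\ge R_0$, then $p_m=m$ and $E_m=\frac38\|m\|^2$. By Lemma \ref{lm:real}(i), the entire answer at any $y\in\Omega$ with $m(y)=m$ is then independent of $v$, and we take it as the reference answer. The remaining case requires $\|m\|<R_0$ and $|\langle m,v\rangle|>h$. By \eqref{eq:regular} and Fact \ref{f:cap}, we may take
\[
q=e^{-d/8}+2\exp\Big(-\frac{dh^2}{2R_0^2}\Big)\le3\exp\big(-c_sd(\rho^s+\eta)^2\big).\qedhere
\]
\end{proof}

\end{document}
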